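# HOW OFTEN DO RUNNING REGRESSION QUANTILES CROSS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for the probability that the kernel weighted local polynomial regression quantiles at a point are all in the right order. We assume a location-scale model with a random design in $d$ dimensions, a compactly supported kernel, and quantile levels bounded away from 0 and 1. For a local linear fit at an interior point, the number of downward jumps of the fitted quantile function has a nondegenerate limit law if the design density is locally constant, or if it is differentiable and the bandwidth satisfies $nh^{d+2}\to0$. The law depends only on the kernel and the length of the range of levels. For $d=1$ it is negative binomial and, under further tail and smoothness conditions, covers all levels. The probability of no crossing then tends to $2/\sqrt5$ for the uniform kernel and $\sqrt{28/37}$ for the Epanechnikov kernel. These results follow from a Poisson hyperplane limit for the region on which the fitted planes are ordered. In contrast, the number of downward jumps is asymptotically proportional to $nh^{d+2}$ when this quantity diverges and the design density has nonzero gradient. It is proportional to $nh^d$ on a smooth boundary and for polynomials of degree two or more. All the constants are explicit.

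*Key words and phrases:* Boundary effects, local regression, negative binomial distribution, Poisson hyperplane process, quantile crossing, regression quantiles.

## 1. Introduction

Suppose that we observe
$$Y_i=m(X_i)+s(X_i)e_i,\qquad 1\le i\le n, \tag{1.1}$$
where $X_i\in R^d$, $s>0$, and the errors are independent of each other and of the covariates, with common distribution function $F$. Welsh (1996) estimated the conditional quantiles $m(x)+s(x)F^{-1}(\alpha)$ by running regression quantiles. These are local polynomial versions of the estimators of Koenker and Bassett (1978).

In discussing his raptor data, Welsh noted that the fitted curves can cross. The fits made at $x$ are guaranteed to be ordered at the kernel weighted mean of the covariates, but they are reported at $x$. The two points are close in the interior of the design and far apart at its edge, so he expected crossing to be more likely near the boundary. This leaves a natural question. Is an interior point close enough to the weighted mean for the whole fitted quantile function to be monotone there?

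Most work on crossing is concerned with removing it; see for example He (1997), Yu and Jones (1998), Dette and Volgushev (2008), Bondell, Reich and Wang (2010) and Chernozhukov, Fernández-Val and Galichon (2010). Ghoshal and Chatterjee (2026) show that quantile total variation denoising is free of it, and Saleh and Saleh (2021) count violations of monotonicity numerically. The closest theoretical work concerns the linear model. Bassett and Koenker (1982) proved monotonicity at the mean of the design, and Portnoy (1991) showed that the regression quantile process has $O_p(n\log n)$ jumps. Neocleous and Portnoy (2008) pointed out that the process is monotone only in a shrinking neighbourhood of the mean. They proved that interpolation on a suitable grid of levels restores monotonicity with probability tending to one; see also Portnoy (2012). Our question turns on the exact size and shape of that neighbourhood which, as far as we know, have not been determined.

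The answer is that an interior point lies exactly on the borderline. With $N$ observations in the window, the local linear fit has of order $N$ jumps as $\alpha$ increases. At each jump it turns about a hyperplane in the covariate space, and it decreases at $x$ when this hyperplane separates $x$ from the weighted mean. Such hyperplanes avoid the mean: the number within $r$ bandwidths of it is of order $Nr^2$ rather than $Nr$. Sampling variation puts the mean about $N^{-1/2}$ bandwidths from $x$, so the number of decreases neither vanishes nor diverges. A sloping design density adds a displacement of order $h$ bandwidths, and this produces a transition at $h\asymp n^{-1/(d+2)}$.

Section 2 contains the conditions and describes a single jump. The limit theorems are stated, proved and discussed in Section 3, and the constants are evaluated for some standard kernels in Section 4.

## 2. Reversals of Running Regression Quantiles

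We assume throughout that (1.1) holds, that $h\to0$ and $\nu=nh^dg(x)\to\infty$, and that

(i) the $X_i$ are independent with density $g$, whose restriction to its support is continuous and positive at $x$. Either $x$ is interior to the support, or near $x$ the support is one side of a $C^1$ hypersurface through $x$ (an endpoint when $d=1$);

(ii) $m$ and $s$ are continuous at $x$;

(iii) $K$ is a bounded symmetric density, positive and continuous on a bounded open convex set $S$ and zero elsewhere. It is $C^1$ on some ball in $S$, $\int_SK^{-\gamma}<\infty$ for some $0<\gamma\le1$, and $1/K$ agrees with no nonconstant polynomial on a set of positive measure;

(iv) $0<\alpha_0<\alpha_1<1$, and $F$ has a density $f$ which is continuous and positive on an open interval containing $[F^{-1}(\alpha_0),F^{-1}(\alpha_1)]$.

Condition (iii) admits the uniform, triangular, Epanechnikov, biweight and truncated Gaussian kernels. Put $D=S$ at an interior point. At a boundary point with inward normal $\theta_0$, put $D=\{u\in S:\theta_0^Tu>0\}$.

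**• The fit**

Let $p\ge1$, and let $z(u)$ be the vector of the $k+1$ monomials in $u\in R^d$ of degree at most $p$, with first entry 1. Thus $k=d$ when $p=1$. Put $U_i=(X_i-x)/h$ and let $\hat\beta(\alpha)$ minimise
$$\sum_{i=1}^n\rho_\alpha\{Y_i-z(U_i)^T\beta\}K(U_i),\qquad \rho_\alpha(t)=t\{\alpha-I(t<0)\}.$$
The running regression quantile at $x$ is $\hat\beta_1(\alpha)$, a step function of $\alpha$. We call a downward jump a *reversal* and write $R_n$ for the number of reversals in $(\alpha_0,\alpha_1)$. The quantiles in this range are ordered at $x$ exactly when $R_n=0$.

Label the observations with positive weight $1,\ldots,N$, and put
$$w_i=K(U_i),\qquad W=\sum_i w_i,\qquad V_i=\{Y_i-m(x)\}/s(x).$$
Let $\xi(u)$ consist of the last $k$ entries of $z(u)$, centred so that $\int_DK\xi=0$. Write $\xi_i=\xi(U_i)$ and $\bar\xi=W^{-1}\sum w_i\xi_i$. For $p=1$ and interior $x$, $\xi(u)=u$. By equivariance, we may regard the fit as a plane $\ell(\xi)=a+b^T\xi$ fitted to the points $(\xi_i,V_i)$ and evaluated at $\xi(0)$.

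**• Breakpoints and hinges**

For a set $J$ of $k$ indices, let $H_J$ be the affine hull of $\{\xi_i:i\in J\}$ and put $\Delta_J(c)=|\det(\xi_i-c:i\in J)|$. The next lemma puts the familiar parametric programming description of regression quantiles (Koenker and D'Orey (1987), Gutenbrunner and Jurečková (1992)) into the form we need.

**Lemma 2.1.** *If $N\ge k+2$, the following hold almost surely.*

(a) *The fit is unique except at finitely many levels, the breakpoints, and is constant between them. At a breakpoint it changes from $\ell$ to $\ell^+$, where the two planes share a set $J$ of $k$ data points and $\ell^+(\bar\xi)>\ell(\bar\xi)$. Hence the jump is a reversal exactly when the* hinge $H_J$ *strictly separates $\xi(0)$ from $\bar\xi$.*

(b) *The breakpoints correspond one to one with the pairs $(J,j)$, $j\notin J$, for which the plane $\ell$ through the points $J\cup\{j\}$ satisfies*
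$$\sum_{i\notin J\cup\{j\}}w_i(\xi_i-\bar\xi)I\{V_i<\ell(\xi_i)\}\in\Pi(\bar\xi). \tag{2.1}$$
*Here $\ell$ is the fit just before the breakpoint and*
$$\Pi(c)=\Big\{-\tau_jw_j(\xi_j-c)-\sum_{i\in J}\tau_iw_i(\xi_i-c):\ 0<\tau_i<1,\ i\in J\Big\},$$
*where $\tau_j$ is the indicator that $\xi_j$ and $c$ lie on the same side of $H_J$. The volume of $\Pi(c)$ is $\Delta_J(c)\prod_{i\in J}w_i$.*

*Proof.* Put $z_i=(1,\xi_i^T)^T$. By (iii), $K(U)P(U)$ has no atoms when $P$ is a nonconstant polynomial. It follows by induction that the sums of $w_iz_i$ over at most $k+1$ disjoint nonempty index sets are almost surely linearly independent. Indeed, a nonzero linear form annihilating the earlier sums corresponds to a nonconstant polynomial, and so almost surely does not annihilate the next sum. In particular $\bar\xi\notin H_J$. Since the responses have conditional densities, no plane contains $k+2$ points.

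Call $\tau\in[0,1]^N$ compatible with $\ell$ if $\tau_i=1$ for points below $\ell$ and $\tau_i=0$ for points above it. The subgradient condition says that $\ell$ is a minimiser exactly when $\sum(\tau_i-\alpha)w_iz_i=0$ for some compatible $\tau$. Equivalently,
$$\sum\tau_iw_i(\xi_i-\bar\xi)=0,\qquad \alpha=W^{-1}\sum\tau_iw_i. \tag{2.2}$$
Because $\rho_\alpha(t)\ge(\alpha-\tau_i)t$, with equality exactly in the compatible case, the minimisers are then precisely the planes compatible with this $\tau$.

By linear independence, at least $k$ of the $\tau_i$ lie in $(0,1)$, and every minimiser passes through the corresponding points. If the minimiser is not unique, there are exactly $k$ such points, forming a set $J$. The minimisers then form a segment along which $\ell(\bar\xi)$ is strictly monotone, and each end passes through one further point.

Up to a term free of $\ell$, the criterion is $\sum w_i\{\ell(\xi_i)-V_i\}_+-\alpha W\ell(\bar\xi)$. Its minimum is attained among the finitely many planes through $k+1$ points. This gives (a), and (2.2) gives (2.1) at the lower end of the segment. Conversely, (2.1) supplies $\tau$ and $\alpha$ satisfying (2.2). By the choice of $\tau_j$, a small rotation of $\ell$ about the points $J$ is compatible with $\tau$ exactly when it raises $\ell(\bar\xi)$. Thus $\alpha$ is a breakpoint and $\ell$ is the lower end of its segment. $\square$

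To include the extreme levels when $d=1$, we will also use

(v) $m$ and $s$ are Lipschitz near $x$, $h\log n\to0$, $f>0$ on $R$, $\sigma=F(1-F)/f$ is Lipschitz, and $(1+|v|)/\sigma(v)\le C|\log[F(v)\{1-F(v)\}]|$ for all $v$.

The Gaussian, logistic, Laplace and Student distributions meet these requirements on $F$.

## 3. Theoretical Results

### 3.1. Theorems

Let $M=\int uu^TK(u)du$ and $T=\int uu^TK(u)^2du$. Let $\mathrm{vol}(u_1,\ldots,u_d)$ be the $(d-1)$-volume of the parallelepiped spanned by $u_2-u_1,\ldots,u_d-u_1$. For a unit vector $\theta$, define
$$\lambda(\theta)=\frac{\int_S|\theta^Tu|\,du}{d!\,\det M}\int_{(\theta^\perp)^d}\mathrm{vol}(u_1,\ldots,u_d)^3\prod_{i=1}^dK(u_i)\,du_i,\qquad \Lambda=\frac12\int\theta\theta^T\lambda(\theta)\,d\theta,$$
where $d\theta$ is surface measure on the unit sphere. When $d=1$, $d\theta$ is counting measure on $\{-1,1\}$ and
$$\Lambda=\lambda(\pm1)=K(0)M^{-1}\int_S|u|\,du.$$

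We first describe the hinges near the weighted mean.

**Theorem 3.1.** *Suppose that Conditions* (i)-(iv) *hold, $p=1$ and $x$ is an interior point. Write the hinge of each breakpoint in $(\alpha_0,\alpha_1)$ as $\{u:\theta^T(u-\bar\xi)=\nu^{-1/2}t\}$ with $|\theta|=1$ and $t>0$. Then the points $(\theta,t)$ converge in distribution to a Poisson process on $\{|\theta|=1\}\times[0,\infty)$ with intensity*
$$(\alpha_1-\alpha_0)\,\lambda(\theta)\,t\,dt\,d\theta .$$
*Let $\mathcal C_n$ be the set of $u\in R^d$ at which $z(u)^T\hat\beta(\alpha)$ is nondecreasing on $(\alpha_0,\alpha_1)$. Then $\nu^{1/2}(\mathcal C_n-\bar\xi)$ converges in distribution, in the Hausdorff metric, to the polytope $\bigcap\{u:\theta^Tu\le t\}$, where the intersection is over the Poisson points.*

The next result answers the question posed in Section 1.

**Theorem 3.2.** *Suppose that Conditions* (i)-(iv) *hold, $p=1$ and $x$ is an interior point. Suppose also that either $g$ is constant near $x$, or $g$ is differentiable at $x$ and $nh^{d+2}$ has a finite limit. Put $\zeta_0=\lim\{nh^{d+2}/g(x)\}^{1/2}M\nabla g(x)$ and $\Lambda_0=(\alpha_1-\alpha_0)\Lambda$.*

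*Then $R_n$ converges in distribution to a mixed Poisson variable with random mean $\zeta^T\Lambda_0\zeta/2$, where $\zeta$ is Gaussian with mean $\zeta_0$ and variance $T$. In particular,*
$$P(R_n=0)\to\det(I_d+\Lambda_0T)^{-1/2}\exp\{-\tfrac12\zeta_0^T(\Lambda_0^{-1}+T)^{-1}\zeta_0\}. \tag{3.1}$$
*If $d=1$ and* (v) *holds, the same conclusions hold with $\alpha_0=0$ and $\alpha_1=1$.*

When $\zeta_0=0$, the limit does not involve $m$, $s$, $g$ or $F$. It can then be seen in a single large sample.

**Corollary 3.1.** *Let $p=1$ and suppose that* (i)-(iv) *hold at every point of a nonempty bounded open subset $\mathcal X$ of the support of $g$. Suppose that $g$ is constant on $\mathcal X$, or that it is differentiable there and $nh^{d+2}\to0$. Then the proportion, by volume, of points of $\mathcal X$ at which $R_n=0$ converges in probability to $\det(I_d+\Lambda_0T)^{-1/2}$.*

To treat the cases with many reversals, let $N_p=\int_Dz(u)z(u)^TK(u)du$. Given $u_1,\ldots,u_k$, let $P(u)=\det\{z(u),z(u_1),\ldots,z(u_k)\}$, and define
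$$\varrho=\frac1{k!\det N_p}\int_{D^k}I\Big\{P(0)\int_DPK<0\Big\}\Big|\int_DPK\Big|\Big(\int_D|P|\Big)\prod_{i=1}^kK(u_i)\,du_i. \tag{3.2}$$

**Theorem 3.3.** *Suppose that Conditions* (i)-(iv) *hold.*

(a) *Let $p=1$ and let $x$ be an interior point at which $g$ is differentiable with $\nabla g(x)\ne0$. If $nh^{d+2}\to\infty$, then*
$$\frac{R_n}{nh^{d+2}}\to_p\frac{\alpha_1-\alpha_0}{2g(x)}\,\nabla g(x)^TM\Lambda M\nabla g(x)>0 .$$

(b) *For every $p\ge1$, $R_n/\nu\to_p(\alpha_1-\alpha_0)\varrho$. The constant $\varrho$ is positive if and only if $p\ge2$ or $x$ is a boundary point. The total number of breakpoints in $(\alpha_0,\alpha_1)$ satisfies the same limit relation with the indicator removed from* (3.2).

### 3.2. Proofs

We count the pairs in Lemma 2.1(b) by conditioning on their $k+1$ observations, as in the exact density calculations of Koenker and Bassett (1978) and Portnoy (2012). We then reveal the responses from the bottom upwards, having first revealed $\bar\xi$. This is a discrete form of the compensator approach to Poisson convergence of Brown (1978).

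Since $N/\nu\to_p|D|$, we condition on $N$ and treat it as a deterministic sequence with $N/\nu\to|D|$. The pairs $(U_i,V_i)$ are then independent and identically distributed. The density of $U$ is uniformly bounded and converges almost everywhere to the uniform density on $D$. This convergence is uniform on compact subsets of $D$, and on all of $S$ when $x$ is interior. The conditional density $f_n(v|u)$ of $V$ converges to $f(v)$, uniformly in $u\in S$ and in $v$ on compact subsets of the open interval in (iv).

Thus $Ew\xi\to0$ and $\bar\xi\to_p0$. Denote the limits of $Ew$, $Ew\xi\xi^T$ and $Ew^2\xi\xi^T$ by $\bar w$, $\Sigma$ and $\Gamma$. We write $C$ and $\kappa$ for large and small positive constants, and call a quantity *negligible* if it is smaller than every power of $1/N$.

The convex criterion $N^{-1}\sum w_i\{\rho_\alpha(V_i-a-b^T\xi_i)-\rho_\alpha(V_i)\}$ is uniformly Lipschitz in $(\alpha,a,b)$ on compact sets. It converges in probability to a function whose unique minimiser is $(F^{-1}(\alpha),0)$. Hence, for any choice of minimisers,
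$$\sup_{\alpha_0\le\alpha\le\alpha_1}\{|\hat a(\alpha)-F^{-1}(\alpha)|+|\hat b(\alpha)|\}\to_p0. \tag{3.3}$$

Let $Q$ be a compact subinterval of the open interval in (iv) which contains $[F^{-1}(\alpha_0),F^{-1}(\alpha_1)]$ in its interior. Put $\omega=1+\sup_S|\xi|$ and
$$\mu(a,b,c)=E\,w(\xi-c)I(V<a+b^T\xi).$$
We consider $a\in Q$ and $|b|,|c|\le\eta$, where $\eta$ is small and fixed. For small $\eta$ and large $n$, $\partial\mu/\partial b$ is as close as we please to $f(a)\Sigma$, and $\partial\mu/\partial a$ is as close as we please to zero. Therefore
$$|\mu(a,b,c)-\mu(a',b',c)|\ge\kappa|b-b'|\quad\text{whenever } |a-a'|\le2\omega|b-b'|. \tag{3.4}$$

We need a local limit theorem which allows for the dependence of (2.1) on $\bar\xi$. Its proof uses the standard device of splitting off a smooth component; see for example Bally and Caramellino (2016). Let $\phi_v$ be the centred Gaussian density with variance $v\Gamma$.

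**Lemma 3.1.** *Hold some observations fixed and let the other $N'\ge\kappa N$ be independent with law $P'$. Here $P'$ is the law of $(U,V)$, possibly conditioned on $V>q$ for some $q\in Q$. Let $E_1,\ldots,E_L$, $L\le3$, partition $S\times R$, with*
$$n_l=N'P'(E_l)\ge\kappa\log^2N,\qquad P'(E_l|U=u)\ge\kappa P'(E_l)\ \text{ for all }u.$$
*Let $B_l(c)$ be the sum of $w_i(\xi_i-c)$ over the random observations in $E_l$, and let $B_0(c)$ be the sum over the fixed ones.*

*Then $\{\bar\xi,B_1(\bar\xi),\ldots,B_{L-1}(\bar\xi)\}$ is within a uniformly negligible total variation distance of a vector with a density $\pi(c,y_1,\ldots,y_{L-1})$. For $|c|\le1$, with $y_L=-B_0(c)-\sum_{l<L}y_l$,*
$$\pi\le CN^k\prod_{l=1}^Ln_l^{-k/2}\exp\{-n_l^{-1/2}|y_l-EB_l(c)|\}. \tag{3.5}$$
*If also $c\to0$, $W/N\to_p\bar w$ and $(N'/N)P'(E_l|U=u)\to v_l>0$ uniformly in $u$, then, uniformly in $y$,*
$$N^{Lk/2-k}\pi=\bar w^k\prod_{l=1}^L\phi_{v_l}[N^{-1/2}\{y_l-EB_l(c)\}]+o(1). \tag{3.6}$$

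*Proof.* By the symmetry of $K$, there is a ball $O$ with closure in $D$ on which $\psi(u)=K(u)(1,\xi(u)^T)^T$ is $C^1$. Given $E_l$, the density of $U$ is bounded below on $O$. Let $\mathcal L$ be the span of the partial derivatives of $\psi$ on $O$. A linear form vanishing on $\mathcal L$ gives a polynomial whose product with $K$ is constant on $O$, and this polynomial is constant by (iii). So $\mathcal L$ is either $R^{k+1}$ or $\{0\}\times R^k$.

The map $\psi(u_1)+\cdots+\psi(u_{k+1})$ takes $O^{k+1}$ into a translate of $\mathcal L$ and is a submersion at some point. Hence the law of a sum of $k+1$ terms from $E_l$ dominates a fixed multiple of the uniform law on a small cube in that translate.

Group the observations in $E_l$ into blocks of size $k+1$. Generate each block sum by tossing a coin and, on success, drawing from the cube. Except with negligible probability there are at least $\lfloor\kappa n_l\rfloor$ successes. Let $G_l$ be the sum of the centred last $k$ coordinates of the first $\lfloor\kappa n_l\rfloor$ successful draws. On the exceptional event, generate $G_l$ independently and replace the sum of $\psi$ over $E_l$ by its mean plus $(0,G_l^T)^T$. We now have
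$$B_l(c)=G_l+G_l'(c),$$
where the $G_l$ are independent of each other and of $(W,G_1',\ldots,G_L')$. As a sum of independent uniform vectors, $G_l$ has a density $g_l(y)\le Cn_l^{-k/2}\exp(-n_l^{-1/2}|y|)$, which obeys the uniform local central limit theorem.

The point $\bar\xi$ is the root of $\sum_{l=0}^LB_l(c)=0$. Given the $G_l'$, the relations $G_l=y_l-G_l'(c)$ define an affine bijection from $(c,y_1,\ldots,y_{L-1})$ to $(G_1,\ldots,G_L)$. Its Jacobian is $W^k$, because $\sum G_l$ equals $Wc$ plus a constant. Thus
$$\pi=E\Big[W^k\prod_lg_l\{y_l-G_l'(c)\}\Big].$$
By Bernstein's inequality, each exponential moment of $n_l^{-1/2}|G_l'(c)-EB_l(c)|$ is bounded. Since $W\le CN$, (3.5) follows.

Under the further assumptions, the vectors $N^{-1/2}\{B_l(c)-EB_l(c)\}$ have independent limits with densities $\phi_{v_l}$. Their cross covariances vanish because $Ew\xi\to0$. Pass to a subsequence along which the standardised $G_l'(c)$ converge jointly. The standardised $g_l$ converge uniformly to Gaussian densities, so the rescaled $\pi$ converges uniformly to $\bar w^k$ times a continuous density of the limiting sums. This is (3.6). $\square$

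Now let $r$ be a positive constant or, when $p=1$, a sequence tending to zero with $Nr^2$ bounded away from zero. For an interval $A\subset Q$, let $Z^*(A)$ count the breakpoints whose plane $\ell$ and hinge $H_J$ satisfy
$$a\in A,\qquad |b|\le\eta,\qquad|\bar\xi|\le\eta,\qquad\mathrm{dist}(\bar\xi,H_J)\le r.$$

**Lemma 3.2.** *With $C$ independent of $A$ and of all sufficiently small $\eta$,*
$$EZ^*(A)\le Nr^2\{C|A|+o(1)\},\qquad EZ^*(A)\{Z^*(A)-1\}\le(Nr^2)^2\{C|A|^2+o(1)\}.$$

*Proof.* There are only polynomially many choices of indices, so negligible terms may be ignored. Fix the observations $J\cup\{j\}$, and possibly a bounded number of others. Apply (3.5) to the regions below and above $\ell$. Condition (2.1) confines $y_1$ to a bounded set of volume at most $C\Delta_J(c)$, and $y_2$ is then bounded too. With $c_n=Ew\xi/Ew$, we have $EB_1(c)=N'\mu(a,b,c)$ and $EB_1(c)+EB_2(c)=N'(Ew)(c_n-c)$. Hence
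$$P\{(2.1)\text{ holds},\ \bar\xi\in dc\}\le C\Delta_J(c)\exp[-\kappa N^{1/2}\{|\mu(a,b,c)|+|c-c_n|\}]\,dc. \tag{3.7}$$

Let $I_J$ be the indicator of $\mathrm{dist}(c,H_J)\le r$, an event on which $\Delta_J(c)\le Cr$. Integrating over the covariates we have, uniformly in $c$,
$$\int I_J\le Cr,\qquad\int I_JI_{J'}\le Cr^{3/2}\quad(J'\ne J). \tag{3.8}$$
This is trivial for constant $r$, so let $p=1$. The integral of $I_J$ over one covariate is at most $C\min(1,r/G)$, where $G$ is the volume spanned by the other $d-1$ vectors $\xi_i-c$, and $G=1$ if $d=1$. Now $G$ is a product of successive distances to subspaces of codimension at least two, so $\int G^{-3/2}\le C$. This gives the first bound. For the second, integrate over one covariate in $J\setminus J'$ and one in $J'\setminus J$. Then use $\min(1,t)\le t^{3/4}$ and the Cauchy-Schwarz inequality.

Change variables from the $k+1$ responses to $(a,b)$. The Jacobian is $\Delta_J(\xi_j)\le C$. By (3.4), the integral over $b$ and $c$ of the exponential in (3.7) is $O(N^{-k})$. The covariates contribute $O(r^2)$, and there are at most $N^{k+1}$ pairs. This proves the first assertion.

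For the second, consider distinct pairs $(J,j)$ and $(J',j')$ with planes $\ell$ and $\ell'$. Put $t=|a-a'|+|b-b'|$. There are three cases.

*Case 1: $Nt\ge\log^2N$ and $|a-a'|\le2\omega|b-b'|$.* Fix the observations in both pairs. Subtracting the two conditions (2.1) shows that the sum of
$$w_i(\xi_i-\bar\xi)[I\{V_i<\ell(\xi_i)\}-I\{V_i<\ell'(\xi_i)\}]$$
over the other observations is bounded. By (3.4), the corresponding sum with $z_i$ in place of $\xi_i-\bar\xi$ must then differ from its mean by at least $\kappa Nt$. Its terms are bounded and independent with variances $O(t)$, so by Bernstein's inequality this has negligible probability.

*Case 2: $Nt\ge\log^2N$ and $|a-a'|>2\omega|b-b'|$.* The gap between the planes has constant sign and exact order $t$ throughout the window. In particular, the pairs share no observation. Apply (3.5) to the regions below, between and above the planes, for which $n_2\asymp Nt$. The two conditions confine $(y_1,y_2)$ to a bounded set of volume at most $C\Delta_J(c)\Delta_{J'}(c)$. We obtain the bound (3.7) multiplied by
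$$\Delta_{J'}(c)(Nt)^{-k/2}\exp\{-\kappa(N/t)^{1/2}|\mu(a',b',c)-\mu(a,b,c)|\}.$$
By (3.4), the integral of this factor over $b'$ is at most $C\Delta_{J'}(c)N^{-k}$. The total contribution is therefore at most $CN^{2k+2}N^{-2k}r^4|A|^2$, as required.

*Case 3: $Nt<\log^2N$.* Fix the observations in both pairs and apply (3.7) to the first pair only. Each further observation lies within $CN^{-1}\log^2N$ of $\ell$. Summing over its index and integrating over its response therefore costs a factor $C\log^2N$. For constant $r$, the contribution is $O(N\log^{2k+2}N)=o(N^2)$. For $r\to0$ we need to gain a power of $r$. If $J'\ne J$, (3.8) supplies the extra factor $r^{1/2}$.

Suppose finally that $J'=J$. Let $\delta$ denote signed distance from $H_J$, and let $\tau,\tau'$ be the vectors in (2.2). They differ at some index outside $J$, since otherwise $\bar\xi\in H_J$. Every such observation lies weakly between the planes. As $\ell'-\ell$ is a nonzero multiple of $\delta$, compatibility shows that the products $(\tau_i'-\tau_i)\delta(\xi_i)$ for these indices have a common sign. Moreover, (2.2) gives
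$$\sum_i(\tau_i'-\tau_i)w_i\{\delta(\xi_i)-\delta(\bar\xi)\}=0,$$
and the terms from $J$ total $O(r)$. Either one of the remaining indices with $\tau_i\ne\tau_i'$ has $|\delta(\xi_i)|\le2r$, or all their terms have a common sign and size at least $w_i|\delta(\xi_i)|/2$. In both cases, some $i\notin J$ between the planes has $w_i|\delta(\xi_i)|\le Cr$.

Fix this observation as well, if it is not already fixed. It satisfies $w_i\le r^{1/2}$ or $|\delta(\xi_i)|\le Cr^{1/2}$. By (iii), given the covariates in $J$, this confines $U_i$ to a set of measure $O(r^{\gamma/2})$. So Case 3 contributes $O(Nr^{2+\gamma/2}\log^{2k+4}N)$. This is $o\{(Nr^2)^2\}$ because $r\ge\kappa N^{-1/2}$. $\square$

Let $\chi(H,c)\in[0,1]$ be measurable, possibly depending on $n$, and zero when $\mathrm{dist}(c,H)>r$. Let $Z(A)$ be the sum of $\chi(H_J,\bar\xi)$ over the breakpoints counted by $Z^*(A)$. For any pair $(J,j)$, put
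$$\Psi(c)=\frac1{k!\det\Sigma}E\Big\{\chi(H_J,c)\Delta_J(c)\Delta_J(\xi_j)\prod_{i\in J}w_i\Big\}.$$
By (3.8), $\Psi\le Cr^2$.

**Lemma 3.3.** *Let $q\in Q$ with $q<\inf A-\omega\eta$. Let $\mathcal F(q)$ be generated by $\bar\xi$ and by the indices and values of the observations with $V_i\le q$. Then*
$$E\{Z(A)|\mathcal F(q)\}=N\Psi(\bar\xi)\int_Af+o_p(Nr^2).$$

*Proof.* Fix the observations with $V_i\le q$, and write $E_q$ for expectation given them. By the law of large numbers, it suffices to treat sequences for which their proportion tends to $F(q)$ and their contribution to $N^{-1}\sum w_iz_i$ tends to $F(q)(\bar w,0^T)^T$. Let $B_-(c)$ be their contribution to $\sum w_i(\xi_i-c)$.

The other observations are independent with the law of $(U,V)$ given $V>q$, and their number is asymptotic to $NP(V>q)$. Every plane being counted lies above $q$ throughout the window. Up to a negligible error and a factor $1+o(1)$, the measure $E_q\{Z(A);\bar\xi\in dc\}$ therefore has, on $|c|\le\eta$, the density
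$$\frac{N^{k+1}}{k!}E\Big[\chi(H_J,c)\Delta_J(\xi_j)\int_A\int_{|b|\le\eta}\prod_{i\in J\cup\{j\}}f_n(a+b^T\xi_i|U_i)\int_{\Pi(c)-B_-(c)}\pi(c,y)\,dy\,db\,da\Big]. \tag{3.9}$$
The expectation is over the $k+1$ covariates, and $\pi$ comes from Lemma 3.1 for the regions below and above $\ell$.

For fixed $a$, change variables from $(c,b)$ to
$$t=N^{-1/2}E_q\sum_iw_i(\xi_i-c),\qquad t'=N^{-1/2}E_q\sum_iw_i(\xi_i-c)I(V_i\ge a+b^T\xi_i).$$
The first is affine in $c$, has derivative $-N^{1/2}\{\bar w+o(1)\}I_k$, and vanishes at a point tending to zero. The second has derivative $-\{1+o(1)\}N^{1/2}\partial\mu/\partial b$ in $b$, and is $o(N^{1/2})$ at $b=0$ when $c\to0$. By (3.4), the change of variables is injective, its range eventually contains any bounded set, and $b,c\to0$ when $(t,t')$ stays bounded. Also $|\det(\partial b/\partial t')|\le CN^{-k/2}$, and for bounded $(t,t')$ this Jacobian is asymptotic to $N^{-k/2}/\{f(a)^k\det\Sigma\}$.

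In (3.9), $y_1=-B_-(c)+O(1)$ and $y_2=O(1)$. Thus (3.5) gives $\pi\le C\exp\{-\kappa(|t|+|t'|)\}$, and (3.6) gives
$$\pi\to\bar w^k\phi_{F(a)-F(q)}(t-t')\,\phi_{1-F(a)}(t').$$
The convergence is uniform in $y$ and in the $k+1$ covariates, since (3.6) applies along any sequence of their values. The product of the $f_n$ tends to $f(a)^{k+1}$. Integration over $y$ gives the factor $\Delta_J(c)\prod_Jw_i$, and integration over $t'$ convolves the two Gaussian densities.

By dominated convergence and the bound $\Psi\le Cr^2$, the density (3.9), expressed in the variable $t$, is within $o(Nr^2)$ in $L^1$ of
$$N\Psi(c)\Big(\int_Af\Big)\phi_{1-F(q)}(t).$$
Lemma 3.1 with $L=1$ shows that the conditional law of $t(\bar\xi)$ converges in total variation to the law with density $\phi_{1-F(q)}$. Comparing the two measures gives
$$E_q\Big|E\{Z(A)|\mathcal F(q)\}-N\Psi(\bar\xi)\int_Af\Big|=o(Nr^2).\qquad\square$$

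**Division into bands.** Divide $[F^{-1}(\alpha_0),F^{-1}(\alpha_1)]$ by equally spaced points $q_0<\cdots<q_L$, where $L$ is now a large fixed integer. Put
$$A_l=[q_{l-1}+2\omega\eta,\ q_l-2\omega\eta],\qquad Z_l=Z(A_l),\qquad Z_l^*=Z^*(A_l),\qquad\mathcal F_l=\mathcal F(q_l).$$
Condition (2.1) involves only $\bar\xi$ and the observations on or below the plane. The breakpoints counted by $Z_l^*$, and their hinges, are therefore $\mathcal F_l$-measurable. Lemma 3.3 applies to $E(Z_l|\mathcal F_{l-1})$.

By (3.3) and monotonicity at $\bar\xi$, with probability tending to one all these breakpoints lie in $(\alpha_0,\alpha_1)$. Likewise, any other breakpoint in that range has $|b|\le\eta$ and $a$ within $2\omega\eta$ of some $q_l$. By Lemma 3.2, the expected number of breakpoints of the latter kind with $|\bar\xi|\le\eta$ and hinge within $r$ of $\bar\xi$ is at most
$$Nr^2\{CL\eta+o(1)\}. \tag{3.10}$$
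In what follows we let $n\to\infty$, then $\eta\to0$, and finally $L\to\infty$.

**Proof of Theorem 3.1.** The affine Blaschke-Petkantschin formula (Schneider and Weil (2008, Theorem 7.2.7)) states that, for $\varphi\ge0$ and $H=\{u:\theta^T(u-c)=t\}$,
$$\int_{(R^d)^d}\varphi=\int d\theta\int_0^\infty dt\int_{H^d}\varphi\ \mathrm{vol}(u_1,\ldots,u_d)\prod du_i .$$
When $H_J=H$, we have $\Delta_J(c)=t\,\mathrm{vol}$ and $\Delta_J(u)=|\theta^T(u-c)-t|\,\mathrm{vol}$. Also $\Sigma=M/|S|$, and $K$ is continuous at almost every point of $\theta^\perp$. If $c\to0$ and $r\to0$, bounded convergence gives
$$N\Psi(c)=\nu\int\!\!\int\chi(H,c)\lambda(\theta)\,t\,dt\,d\theta+o(Nr^2). \tag{3.11}$$

Take $\chi(H,c)=\chi_0(\theta,\nu^{1/2}t)$, where $\chi_0$ is continuous with compact support and values in $[0,1]$. We may take $r$ to be a multiple of $\nu^{-1/2}$. Put $\bar\chi=\iint\chi_0\lambda\,t\,dt\,d\theta$. By Lemma 3.3 and (3.11), $E(Z_l|\mathcal F_{l-1})\to\bar\chi\int_{A_l}f$ in probability. The convergence also holds in $L^1$, because $EZ_l^2$ is bounded.

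Let $P_l$ be the product of $1-\chi$ over the breakpoints counted by $Z_l^*$. Then $0\le P_l\le1$, $P_l$ is $\mathcal F_l$-measurable, and
$$E|P_l-1+Z_l|\le EZ_l^*(Z_l^*-1)\le CL^{-2}+o(1).$$
Condition successively on $\mathcal F_{L-1},\ldots,\mathcal F_0$. For any measurable functions $\varphi_n$ with $|\varphi_n|\le1$, we obtain
$$E\Big\{\varphi_n(\bar\xi)\prod_lP_l\Big\}=E\varphi_n(\bar\xi)\prod_l\Big(1-\bar\chi\int_{A_l}f\Big)+O(L^{-1})+o(1).$$
Together with (3.10), this yields
$$E\Big\{\varphi_n(\bar\xi)\prod(1-\chi)\Big\}-E\varphi_n(\bar\xi)\exp\{-(\alpha_1-\alpha_0)\bar\chi\}\to0, \tag{3.12}$$
where the product is over all breakpoints in $(\alpha_0,\alpha_1)$. Taking $\varphi_n=1$ gives convergence of the probability generating functionals, which proves the Poisson limit.

By Lemma 2.1(a), $\mathcal C_n$ is the intersection of the closed half-spaces which are bounded by the hinges and contain $\bar\xi$. Since $\lambda>0$, the limiting intersection is almost surely bounded. It contains the origin in its interior and is determined by finitely many points of the process. The last assertion follows by the continuous mapping theorem. $\square$

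**Proof of Theorem 3.2.** If $g$ is differentiable at $x$, then $c_n=hM\nabla g(x)/g(x)+o(h)$. If $g$ is locally constant, then $c_n=0$ for large $n$. In either case the central limit theorem gives $\nu^{1/2}\bar\xi\to\zeta$ in distribution. By (3.12), the convergence is joint with that of the hinges, and the limits are independent.

By Lemma 2.1(a), $R_n$ counts the points with $t<-\nu^{1/2}\theta^T\bar\xi$. Since $\lambda$ is even, the limiting intensity of $\{t<-\theta^T\zeta\}$ is
$$\frac{\alpha_1-\alpha_0}4\int(\theta^T\zeta)^2\lambda(\theta)\,d\theta=\frac12\zeta^T\Lambda_0\zeta,$$
and the boundary of this set has intensity zero. This gives the mixed Poisson limit, and (3.1) is a Gaussian integral.

Now let $d=1$ and assume (v). Put $r=C_0N^{-1/2}$ with $C_0$ fixed. We show that
$$P\{|\bar\xi|\le r\text{ and there is a reversal in }(0,\epsilon]\}\le C\epsilon+o(1), \tag{3.13}$$
where $C$ may depend on $C_0$. The upper tail is symmetric and $N^{1/2}\bar\xi$ is tight, so this suffices.

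The hinge of such a reversal is a single observation $(u,v)$ with $|u|\le r$. A line through $(u,v)$ is at least $v$ on one side of $u$. If $F(v)>3\epsilon$, it therefore has a fraction at least $3\epsilon/2+o_p(1)$ of the weight below it, uniformly over such lines, and by (2.2) its level exceeds $\epsilon$. So we may assume that $F(v)\le3\epsilon$.

The derivative of $\log\{F/(1-F)\}$ is $1/\sigma$, and $\sigma$ is Lipschitz. Hence $F$ and $f$ change by bounded factors within distance $\kappa\sigma(v)$ of $v$, and $F$ changes by a factor $1+o(1)$ within distance $o\{\sigma(v)\}$. When $F(v)\ge N^{-2/3}$, Condition (v) shows that the variation of $m$ and $s$ over the window moves $v$ by $O\{h(1+|v|)\}=o\{\sigma(v)\}$. Thus $P(V<v|U)=F(v)\{1+o(1)\}$ uniformly. In particular, the expected number of observations with $|U_i|\le r$ and $F(V_i)<N^{-2/3}$ is $O(N^{-1/6})$, and we may ignore them.

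Fix $(u,v)$ with $N^{-2/3}\le F(v)\le3\epsilon$. Consider the lines $\ell_b(u')=v+b(u'-u)$, and put $b_*=\kappa\sigma(v)$. For $|b|\le b_*$ we have, uniformly in $u'$,
$$f_n\{\ell_b(u')|u'\}\asymp f(v),\qquad P\{V<\ell_b(u')|U=u'\}\asymp F(v).$$
For $|c|\le r$, the function $\mu_v(b,c)=Ew(U-c)I\{V<\ell_b(U)\}$ therefore satisfies $\partial\mu_v/\partial b\ge\kappa f(v)$ on this range, and $\mu_v(0,c)=o\{F(v)\}$.

By Bernstein's inequality, except with negligible probability, $\sum w_i(U_i-\bar\xi)I\{V_i<\ell_b(U_i)\}$ exceeds $\kappa N^{1/3}$ at $b=b_*$ and is below $-\kappa N^{1/3}$ at $b=-b_*$. The terms with $|U_i|>r$ are nondecreasing in $b$. The others total $O(Nr^2)=O(1)$, again except with negligible probability. Hence (2.1) fails for $|b|>b_*$.

For $|b|\le b_*$, apply (3.5) with $n_1\asymp NF(v)$. The set $\Pi(c)$ has length $O(r)$, and $c$ ranges over an interval of length $2r$. There are at most $N$ choices for the second point on the line. The expected number of breakpoints with the given hinge is therefore at most
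$$CNr^2F(v)^{-1/2}\sup_{|c|\le r}\int_{-b_*}^{b_*}f(v)\exp[-\kappa\{N/F(v)\}^{1/2}|\mu_v(b,c)|]\,db\le CN^{1/2}r^2 .$$
The expected number of eligible observations $(u,v)$ is at most $CNr\epsilon$. Since $N^{3/2}r^3=C_0^3$, (3.13) follows. $\square$

**Proof of Corollary 3.1.** The windows at two distinct points are eventually disjoint. Given the numbers of observations in them, the two samples are independent, and (3.1) was proved conditionally on these numbers. By bounded convergence, the first two moments of the proportion converge to the stated limit and its square. $\square$

**Proof of Theorem 3.3.** Suppose that $Nr^2\to\infty$. The variables $Z_l-E(Z_l|\mathcal F_{l-1})$ are martingale differences. By Lemma 3.2, their sum has second moment at most $\sum EZ_l^2\le(Nr^2)^2\{CL^{-1}+o(1)\}$. By Lemma 3.3 and (3.10), the sum of $\chi$ over the breakpoints in $(\alpha_0,\alpha_1)$ is therefore
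$$(\alpha_1-\alpha_0)N\Psi(\bar\xi)+o_p(Nr^2). \tag{3.14}$$

In (a), $\bar\xi/h\to_pM\nabla g(x)/g(x)$. Take $r$ to be a sufficiently large multiple of $h$, and let $\chi$ indicate that $|c|\le r$ and that $H$ separates $c$ from 0. Then (3.11) gives $N\Psi(\bar\xi)=\nu\bar\xi^T\Lambda\bar\xi/2+o_p(\nu h^2)$, and the result follows.

In (b), take $r$ to be a large constant. Let $\chi$ indicate that $H$ separates $c$ from $\xi(0)$, or take $\chi=1$ to count all breakpoints. With $P$ as in (3.2),
$$\Delta_J\{\xi(u)\}=|P(u)|,\qquad\Delta_J(0)=\frac{|\int_DPK|}{\int_DK},\qquad\det N_p=|D|^k\det\Sigma\int_DK.$$
Moreover, $H_J$ separates 0 from $\xi(0)$ exactly when $P(0)\int_DPK<0$. Bounded convergence and (3.14) give the stated limits.

If $p=1$ and $x$ is interior, then $\int_DPK=P(0)$ and so $\varrho=0$. In the other cases, take $\theta=\theta_0$ on the boundary and any unit vector $\theta$ in the interior. Consider
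$$P_*(u)=\prod_{i=1}^p(\theta^Tu-t_i),$$
where the $t_i$ are distinct nonzero points of the open interval $\theta^TD$. A polynomial of degree at most $p$ which vanishes on $D\cap\{P_*=0\}$ is a multiple of $P_*$. So we can choose $u_1,\ldots,u_k$ in this set for which $P$ is a nonzero multiple of $P_*$. By continuity, it suffices to arrange that $P_*(0)\int_DP_*K<0$.

For even $p$ in the interior, or odd $p$ on the boundary, take all the $t_i$ near zero. Then $\int_DP_*K>0$. For odd $p\ge3$ in the interior, or even $p$ on the boundary, take $t_p$ near $\sup\theta^TD$ and the others near zero. Then $\int_DP_*K<0$. In the interior, the sign of $t_1$ can be chosen to give $P_*(0)$ the required sign. On the boundary all the $t_i$ are positive, so $P_*(0)$ has the sign $(-1)^p$, as required. $\square$

### 3.3. Remarks

**Remark 1.** Our results concern the whole fitted quantile function. By (3.3), any fixed finite set of levels in $[\alpha_0,\alpha_1]$ is correctly ordered with probability tending to one, even on the boundary. Theorems 3.2 and 3.3 give the limiting probability that the fit is a genuine quantile function on $(\alpha_0,\alpha_1)$, so that rearranging it there changes nothing.

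**Remark 2.** For $d=p=1$, the usual mean squared error bandwidth is of order $n^{-1/5}$. Where $g'(x)\ne0$, it produces of order $n^{2/5}$ reversals, against order $n^{4/5}$ on the boundary. This quantifies the contrast drawn by Welsh (1996). It also shows that $g'$, which local linear fitting removes from the leading bias term, still governs monotonicity.

**Remark 3.** The factor $\int_S|\theta^Tu|\,du$ in $\lambda$ carries no kernel weight, because any observation of positive weight stops a rotating plane. For the Gaussian kernel truncated at $\pm t$, $\Lambda T\sim t^2/(4\sqrt2\,\pi)$ as $t\to\infty$. The point of truncation therefore matters even when it has almost no effect on the bias or variance. The untruncated Gaussian kernel is not covered by our theorems.

**Remark 4.** Theorem 3.1 has a counterpart for ordinary regression quantiles in a linear model with independent errors satisfying (iv). Let $g$ be bounded, positive and continuous on a bounded open convex set and zero elsewhere. Take $w_i=1$, $U_i=X_i-EX$, $V_i=e_i$ and $\nu=N=n$. The proof is unchanged, except that averages over $D$ become expectations under $g$, and it gives
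$$\lambda(\theta)=\frac{E|\theta^T(X-EX)|}{d!\det\mathrm{Var}X}\int_{(EX+\theta^\perp)^d}\mathrm{vol}(u_1,\ldots,u_d)^3\prod_{i=1}^d g(u_i)\,du_i.$$
Thus the neighbourhood discussed by Neocleous and Portnoy (2008) has exact order $n^{-1/2}$ in this setting. For $d=1$, the rescaled distances from the sample mean to its two endpoints have independent Rayleigh limits.

## 4. Examples

**• One covariate at an interior point**

Let $d=p=1$ and $S=(-1,1)$. Suppose that Theorem 3.2 applies with $\zeta_0=0$ and that (v) holds. Put
$$c_K=\Lambda T=K(0)\int u^2K(u)^2du\Big/\int u^2K(u)du .$$
The number of reversals over all levels has limiting generating function $\{1+(1-t)c_K\}^{-1/2}$, so
$$P(R_n=j)\to\binom{2j}{j}4^{-j}(1+c_K)^{-1/2}\Big(\frac{c_K}{1+c_K}\Big)^j,\qquad j=0,1,\ldots.$$

Table 1. Limiting probability that the local linear regression quantiles at an interior point are ordered over all levels.

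| Kernel | $c_K$ | $\lim P(R_n=0)$ |
|---|---|---|
| Uniform | $1/4$ | $(4/5)^{1/2}\approx0.894$ |
| Epanechnikov | $9/28$ | $(28/37)^{1/2}\approx0.870$ |
| Triangular | $2/5$ | $(5/7)^{1/2}\approx0.845$ |
| Biweight | $75/176$ | $(176/251)^{1/2}\approx0.837$ |

If instead $g'(x)\ne0$ and $nh^3\to\infty$, Theorem 3.3(a) shows that the Epanechnikov kernel gives asymptotically $(3/40)(\alpha_1-\alpha_0)nh^3g'(x)^2/g(x)$ reversals in $(\alpha_0,\alpha_1)$.

**• One covariate at an endpoint**

For the uniform kernel on $(-1,1)$ and $p=1$, (3.2) reduces to
$$\varrho=12\int_0^{1/2}t\,(\tfrac14+t^2)\,dt=\frac9{16}.$$
The corresponding constant for all breakpoints is $9/8$. Thus, although the estimator is consistent, asymptotically half of its jumps in $(\alpha_0,\alpha_1)$ are downward.

**• Two covariates**

For $p=1$, an interior point and the uniform kernel on the unit disc, $M=I_2/4$ and $T=I_2/(4\pi)$. Since $\int_S|\theta^Tu|\,du=4/3$ and $\int_{-1}^1\int_{-1}^1|t-t'|^3dt\,dt'=16/5$, we find that
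$$\lambda=\frac{512}{15\pi^2},\qquad\Lambda T=\frac{64}{15\pi^2}I_2.$$
When $\zeta_0=0$, the limit law of $R_n$ is geometric, with
$$P(R_n=0)\to\Big\{1+\frac{64(\alpha_1-\alpha_0)}{15\pi^2}\Big\}^{-1}.$$
The points $2t\theta$ of the limiting process in Theorem 3.1 form a homogeneous Poisson process in the plane with intensity $(\alpha_1-\alpha_0)\lambda/4$. The hinges are the perpendicular bisectors between these points and the origin. By this standard correspondence (see Hug and Schneider (2007)), the rescaled region on which the fitted planes are ordered converges to the typical cell of a Poisson-Voronoi tessellation.
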